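# SUMS OF EIGENVALUES AND THE THETA BODY WITH APPLICATIONS TO k-PARTITE SUBGRAPHS OF PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Narasimhan–Manber number $\vartheta_k$ bounds the largest weight $\alpha_k$ of an induced $k$-partite subgraph by a sum of $k$ eigenvalues. For $k=1$ it is the Lovász number, which is exact on perfect graphs. We ask how much of this exactness survives for larger $k$. We show that $\vartheta_k\le(2-1/k)\alpha_k$ on every perfect graph with nonnegative vertex weights, and that the constant is best possible for every $k$. For arbitrary graphs we show that $\vartheta_k$ is never smaller than a bound read off from the ordinary theta body, and that it exceeds that bound by a factor of at most $2-1/k$. This proves an inequality conjectured by Sinjorgo and Sotirov and another conjectured by Carli Silva, Coutinho, Oliveira and Tunçel. Finally we solve a problem of Alizadeh: for $k\ge2$, the bound $\vartheta_k$ is exact on all induced subgraphs of a graph if and only if the graph is $k$-colorable or complete multipartite.

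**Key words.** semidefinite programming, eigenvalue optimization, Lovász number, perfect graphs, $k$-partite subgraphs

**AMS subject classifications.** 90C22, 90C27, 05C17, 05C50, 15A18

## 1. Introduction.

Let $G=(V,E)$ be a graph with vertex weights $\mathbf w\ge\mathbf 0$. The subject of this article is the eigenvalue optimization problem

$$\vartheta_k(G,\mathbf w):=\min\{\lambda_1(W+X)+\cdots+\lambda_k(W+X):\ X_{ij}=0\text{ unless }ij\in E\},\tag{1.1}$$

where $X$ is symmetric, $W:=\sqrt{\mathbf w}\sqrt{\mathbf w}^T$, and $\lambda_i$ is the $i$th largest eigenvalue. Its value is an upper bound on $\alpha_k(G,\mathbf w)$, the largest weight of a union of $k$ stable sets. The case $k=1$ is the Lovász number [10], which equals $\alpha_1(G,\mathbf w)$ whenever $G$ is perfect [7]. Narasimhan and Manber [12] introduced the general case for unit weights. Alizadeh [2, section 5.3] added the weights and wrote the bound as a semidefinite program. He also asked for a description of the class $\mho(k)$ of graphs on all of whose induced subgraphs the unweighted bound is exact.

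Later work has compared (1.1) with other relaxations; see Kuryatnikova, Sotirov and Vera [9] and Barkel and Sotirov [3]. Sinjorgo and Sotirov [14] conjectured that the Lovász number of the Cartesian product $G\square K_k$ is at most $\vartheta_k(G)$, with equality when $\vartheta_k(G)=k\vartheta_1(G)$. They verified this for graphs that are both vertex- and edge-transitive.

The closest work to ours is that of Carli Silva, Coutinho, Oliveira and Tunçel [4]. They extend the result of [14] to a class containing all vertex-transitive and all 1-walk-regular graphs. They conjecture that $\vartheta_k(G)=|V|$ as soon as $k$ reaches the Lovász number of the complement, and they prove it for the same class. For general graphs this was known with the fractional chromatic number as the threshold [4, Theorem 14]. They also show that $\vartheta_k$ is not convex in $\mathbf w$, raise the question of its convexification, and study the bound

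$$\tau_k(G,\mathbf w):=\max\{\mathbf w^T\mathbf x:\ \mathbf x\in k\,\mathrm{TH}\,G,\ \mathbf x\le\mathbf 1\},\tag{1.2}$$

where $\mathrm{TH}\,G$ is the theta body.

Our starting point is a question that does not seem to have been asked: *how far from exact can (1.1) be on a perfect graph?* Exactness is not to be expected, because computing $\alpha_2$ is NP-hard on perfect graphs [1]. We prove that every perfect graph satisfies

$$\alpha_k(G,\mathbf w)\le\vartheta_k(G,\mathbf w)\le\Big(2-\frac1k\Big)\alpha_k(G,\mathbf w),\tag{1.3}$$

and that for no $k$ can the constant be lowered, even with unit weights. The exactness of the Lovász number is the case $k=1$. For every graph, perfect or not, we prove

$$\tau_k(G,\mathbf w)\le\vartheta_k(G,\mathbf w)\le\Big(2-\frac1k\Big)\tau_k(G,\mathbf w).\tag{1.4}$$

The theta body is defined by the largest eigenvalue alone. So the first inequality says that the further eigenvalues in (1.1) never yield a better bound than the largest one already provides through (1.2). Both conjectured inequalities follow from it, and it identifies $\tau_k$ as the convexification of $\vartheta_k$. The equality clause of the conjecture in [14] turns out to be false.

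Section 2 collects the formulations that we use. In section 3 we prove (1.4) in a finer form, construct the extremal graphs, and derive the consequences just mentioned. Section 4 proves (1.3) and treats weighted sums of eigenvalues on perfect graphs. In section 5 we determine $\mho(k)$ for all $k\ge2$.

**Notation and terminology.** Graphs are finite and simple, and $V=\{1,\dots,n\}$. Weights are nonnegative, and we omit $\mathbf w$ from the notation when it is the all-ones vector $\mathbf 1$. Square roots of vectors and inequalities between vectors are taken by coordinates. We write $A\bullet B=\operatorname{trace}A^TB$, and $A\preceq B$ when $B-A$ is positive semidefinite. The all-ones matrix is $J$, and the $\mathbf e_i$ are the coordinate vectors.

We denote by $\mathcal E_G$ the space of matrices $X$ allowed in (1.1). The cone $\mathcal P_G$ consists of the matrices $Y\succeq0$ with $Y_{ij}=0$ for all $ij\in E$. Note that $DYD\in\mathcal P_G$ whenever $Y\in\mathcal P_G$ and $D$ is diagonal.

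For an integer $s\in[0,n]$, $\Lambda_s(A)$ is the sum of the $s$ largest eigenvalues of $A$. For real $s$ it is defined by linear interpolation. We put $\alpha:=\alpha_1$, $\vartheta:=\vartheta_1$ and $\theta(G):=\vartheta(\bar G)$. The convex hull of the incidence vectors of stable sets is $\mathrm{STAB}\,G$. The parameter $k\ge1$ may be real, except where $\alpha_k$, $K_k$ or $\mho(k)$ occurs.

## 2. Semidefinite formulations.

Sums of eigenvalues have the representation

$$\Lambda_s(A)=\max\{A\bullet U:\ 0\preceq U\preceq I,\ \operatorname{trace}U=s\};\tag{2.1}$$

see [13]. By semidefinite duality [2, 4], for real $1\le k\le n$ the minimum of $\Lambda_k(W+X)$ over $X\in\mathcal E_G$ equals

$$\vartheta_k(G,\mathbf w)=\max\{W\bullet Y:\ Y\in\mathcal P_G,\ Y\preceq I,\ \operatorname{trace}Y\le k\}.\tag{2.2}$$

The trace condition is usually written as an equation. This makes no difference, since moving $Y$ toward $I$ raises the trace and does not lower the objective. We take (2.2) as the definition for all real $k\ge1$.

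For $k=1$ the constraint $Y\preceq I$ is redundant. Hence

$$W\bullet Y\le\vartheta(G,\mathbf w)\operatorname{trace}Y\qquad\text{for all }Y\in\mathcal P_G.\tag{2.3}$$

Dropping either of the last two constraints of (2.2) gives

$$\vartheta_k(G,\mathbf w)\le\min\{\mathbf 1^T\mathbf w,\ k\,\vartheta(G,\mathbf w)\}.\tag{2.4}$$

The *theta body* $\mathrm{TH}\,G$ is the set of vectors $\mathbf x$ for which some $Z\in\mathcal P_G$ has diagonal $\mathbf x$ and satisfies $Z\succeq\mathbf x\mathbf x^T$. We use the following standard facts; see [7, chapter 9], and [11] for this description of the body.

**THEOREM 2.1.**

1. *$\mathrm{TH}\,G$ is compact and convex, and it contains $\mathrm{STAB}\,G$. Together with $\mathbf x$ it contains every $\mathbf y$ with $\mathbf 0\le\mathbf y\le\mathbf x$. Its points satisfy $\sum_{i\in K}x_i\le1$ for every clique $K$.*
2. *$\vartheta(G,\mathbf w)=\max\{\mathbf w^T\mathbf x:\mathbf x\in\mathrm{TH}\,G\}$. A vector $\mathbf x\ge\mathbf 0$ lies in $\mathrm{TH}\,G$ if and only if $\mathbf w^T\mathbf x\le\vartheta(G,\mathbf w)$ for all $\mathbf w\ge\mathbf 0$.*
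3. *For $t>0$, the vector $\mathbf 1/t$ lies in $\mathrm{TH}\,G$ if and only if $t\ge\theta(G)$.*
4. *If $G$ is perfect, then $\mathrm{TH}\,G=\mathrm{STAB}\,G$, and $\theta(G)$ is the clique number.*

By part 1, the incidence vector of a union of $k$ disjoint stable sets is feasible in (1.2). Thus $\alpha_k\le\tau_k$.

## 3. Comparison with the theta body.

We convert feasible solutions of (1.2) into feasible solutions of (2.2), and then go in the opposite direction.

### 3.1. From vectors to matrices.

A stable set $S$ enters (2.2) through the projector $\mathbf 1_S\mathbf 1_S^T/|S|$. Points of $\mathrm{STAB}\,G$ can therefore be handled by averaging such projectors, as in [4, Theorem 12]. A point of $\mathrm{TH}\,G$ need not be an average of stable sets. In their place we use optimal solutions of weighted Lovász programs.

The next lemma is the weighted form of [4, Lemma 4], without the assumption made there that the diagonal is constant. Its equation is a familiar optimality condition.

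**LEMMA 3.1.** *Let $\mathbf u\ge\mathbf 0$ be nonzero and put $z:=\vartheta(G,\mathbf u)$. There are a matrix $Q\in\mathcal P_G$ and a nonzero vector $\mathbf b\ge\mathbf 0$ such that*

$$Q\preceq z\operatorname{Diag}(\mathbf b),\qquad Q\mathbf 1=z\mathbf b,\qquad Q_{ii}=u_ib_i\ \text{ for all }i.$$

*Moreover $b_i=0$ whenever $u_i=0$.*

*Proof.* Let $B$ be optimal in (2.2) for $k=1$ and the weights $\mathbf u$. Since $z>0$, the trace of $B$ is 1. Let $\mathbf b$ be the diagonal of $B$, and let $Q:=\operatorname{Diag}(\sqrt{\mathbf u})\,B\operatorname{Diag}(\sqrt{\mathbf u})$.

For any vector $\mathbf h$ put $H:=\operatorname{Diag}(\mathbf h)$. Applying (2.3) to $HBH$ gives

$$\mathbf h^TQ\mathbf h=\sqrt{\mathbf u}^THBH\sqrt{\mathbf u}\le z\sum_ib_ih_i^2 .$$

So $z\operatorname{Diag}(\mathbf b)-Q\succeq0$. Equality holds above for $\mathbf h=\mathbf 1$, and therefore $\mathbf 1$ is in the null space of this matrix. This is the equation $Q\mathbf 1=z\mathbf b$. If $u_i=0$, then row $i$ of $Q$ vanishes, and the equation gives $b_i=0$. □

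We can now describe the theta body in terms suited to (2.2).

**THEOREM 3.2.** *A vector $\mathbf p\ge\mathbf 0$ lies in $\mathrm{TH}\,G$ if and only if for every $\mathbf v\in\mathbb R^n$ there is a matrix $Y\in\mathcal P_G$ with*

$$\operatorname{trace}Y\le1,\qquad Y\preceq\operatorname{Diag}(\mathbf p),\qquad Y\mathbf v=\operatorname{Diag}(\mathbf p)\mathbf v.\tag{3.1}$$

*Proof.* Suppose that such matrices exist, and take $\mathbf v=\sqrt{\mathbf w}$. Then $\mathbf w^T\mathbf p=W\bullet Y\le\vartheta(G,\mathbf w)$. Since $\mathbf w\ge\mathbf 0$ is arbitrary, $\mathbf p\in\mathrm{TH}\,G$.

For the converse, first fix a vector $\mathbf v$ with no zero coordinate. Let $\mathcal B$ be the set of all $\mathbf p$ for which (3.1) has a solution $Y\in\mathcal P_G$. The pairs $(Y,\mathbf p)$ in question form a closed convex set. This set is bounded, because $\operatorname{trace}Y\le1$ and $p_i=(Y\mathbf v)_i/v_i$. So $\mathcal B$ is compact and convex, and it contains $\mathbf 0$.

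By the separation theorem it suffices to find, for each $\mathbf c\in\mathbb R^n$, a point $\mathbf p\in\mathcal B$ with

$$\mathbf c^T\mathbf p\ge\max\{\mathbf c^T\mathbf x:\mathbf x\in\mathrm{TH}\,G\}.$$

Let $u_i:=\max(c_i,0)$. The right hand side is at most $z:=\vartheta(G,\mathbf u)$. If $\mathbf u=\mathbf 0$, take $\mathbf p=\mathbf 0$. Otherwise take $Q$ and $\mathbf b$ from Lemma 3.1, let $D:=\operatorname{Diag}(\mathbf v)^{-1}$, and define

$$\gamma:=\Big(\sum_i\frac{u_ib_i}{v_i^2}\Big)^{-1},\qquad Y:=\gamma\,DQD,\qquad p_i:=\frac{\gamma zb_i}{v_i^2}.$$

The sum defining $\gamma$ is positive, because $\mathbf b$ is nonzero and is supported where $\mathbf u$ is positive. The three relations of Lemma 3.1 become, in order,

$$Y\preceq\operatorname{Diag}(\mathbf p),\qquad Y\mathbf v=\operatorname{Diag}(\mathbf p)\mathbf v,\qquad\operatorname{trace}Y=1.$$

Hence $\mathbf p\in\mathcal B$. Also $\mathbf c^T\mathbf p=\mathbf u^T\mathbf p=z$. We conclude that $\mathrm{TH}\,G\subseteq\mathcal B$.

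Finally, an arbitrary $\mathbf v$ is a limit of vectors with no zero coordinate. For fixed $\mathbf p\in\mathrm{TH}\,G$ the corresponding matrices $Y$ are bounded, and any limit point of them satisfies (3.1). □

### 3.2. From matrices to vectors.

In this direction we use the usual passage between the two formulations of the Lovász number (see [7, 5]). The additional step is to keep track of the constraint $Y\preceq I$.

**LEMMA 3.3.** *Given $G$, $\mathbf w$ and $k$, there is a point $\mathbf x\in\mathrm{TH}\,G$ such that for all $a\ge0$ and $b>0$,*

$$\vartheta_k(G,\mathbf w)\le(a+bk)\sum_iw_i\,\frac{x_i}{ax_i+b}.\tag{3.2}$$

*Proof.* We may assume $\mathbf w\ne\mathbf 0$. Let $Y$ be optimal in (2.2), and put

$$\mathbf v:=\sqrt{\mathbf w},\qquad\mathbf y:=\frac{Y\mathbf v}{\sqrt{\mathbf v^TY\mathbf v}}.$$

Then $(\mathbf v^T\mathbf y)^2=\vartheta_k(G,\mathbf w)$. From $Y^2\preceq Y$ we get $\|\mathbf y\|^2\le1$. The Cauchy–Schwarz inequality for the form defined by $Y$ gives $Y\succeq\mathbf y\mathbf y^T$.

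Let $T:=\{i:y_i\ne0\}$. For $i\in T$ we have $Y_{ii}\ge y_i^2>0$. Put $d_i:=y_i/Y_{ii}$ for $i\in T$ and $d_i:=0$ otherwise. Let $D:=\operatorname{Diag}(\mathbf d)$ and $\mathbf x:=D\mathbf y$. The matrix $DYD\in\mathcal P_G$ has diagonal $\mathbf x$, and $DYD\succeq\mathbf x\mathbf x^T$. Thus $\mathbf x\in\mathrm{TH}\,G$. Furthermore,

$$\sum_{i\in T}\frac{y_i^2}{x_i}=\sum_{i\in T}Y_{ii}\le k.$$

A second application of the Cauchy–Schwarz inequality gives

$$(\mathbf v^T\mathbf y)^2\le\Big(\sum_{i\in T}y_i^2\Big(a+\frac b{x_i}\Big)\Big)\Big(\sum_{i\in T}w_i\frac{x_i}{ax_i+b}\Big),$$

and the first factor is at most $a+bk$. □

For $1\le k<t$ define

$$c(k,t):=1+\frac{(k-1)(t-k)}{k(t-1)}.$$

This quantity is at most $2-1/k$, and it tends to $2-1/k$ as $t\to\infty$. The following theorem therefore contains (1.4).

**THEOREM 3.4.** *Let $G$ be any graph, let $\mathbf w\ge\mathbf 0$, and put $t:=\theta(G)$. If $1\le k<t$, then*

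$$\tau_k(G,\mathbf w)\le\vartheta_k(G,\mathbf w)\le c(k,t)\,\tau_k(G,\mathbf w).\tag{3.3}$$

*If $k\ge t$, then $\tau_k(G,\mathbf w)=\vartheta_k(G,\mathbf w)=\mathbf 1^T\mathbf w$.*

*Proof.* Let $\mathbf x$ be feasible in (1.2). Apply Theorem 3.2 with $\mathbf p=\mathbf x/k$ and $\mathbf v=\sqrt{\mathbf w}$. The matrix $kY$ has trace at most $k$, and $kY\preceq\operatorname{Diag}(\mathbf x)\preceq I$. So it is feasible in (2.2), where its value is $\mathbf w^T\mathbf x$. This proves $\tau_k\le\vartheta_k$ for every $k$. If $k\ge t$, then $\mathbf x=\mathbf 1$ is feasible in (1.2), and (2.4) gives the last assertion.

Now let $k<t$, and set

$$b:=\frac{t-k}{k(t-1)}\in(0,1],\qquad a:=1-b,\qquad f(s):=\frac s{as+b}.$$

The function $f$ is increasing and concave on $[0,1]$, with $f(0)=0$, $f(1)=1$ and $f(1/t)=k/t$. Let $\beta s+\gamma$ be its tangent at $1/t$. Then $\beta,\gamma\ge0$ and $\beta+\gamma t=k$.

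Take $\mathbf x$ from Lemma 3.3 and put $p_i:=f(x_i)$. Then $\mathbf p\le\mathbf 1$, and

$$\mathbf p\le\beta\mathbf x+\gamma t\,(\mathbf 1/t)\in k\,\mathrm{TH}\,G.$$

So $\mathbf p$ is feasible in (1.2). Since $a+bk=c(k,t)$, inequality (3.2) gives the upper bound. □

### 3.3. Extremal graphs.

One family of matrices serves both here and in section 5. Let $\mathbf e,\mathbf f_1,\dots,\mathbf f_t$ be orthonormal vectors, let $\mathbf f:=t^{-1/2}\sum_j\mathbf f_j$, and let $0\le\epsilon\le1$. Put

$$Y_\epsilon:=(1-\epsilon)\mathbf e\mathbf e^T+\epsilon\sum_{j=1}^t\mathbf f_j\mathbf f_j^T+\sqrt{\epsilon(1-\epsilon)}\,(\mathbf e\mathbf f^T+\mathbf f\mathbf e^T).\tag{3.4}$$

With $\mathbf g:=\sqrt{1-\epsilon}\,\mathbf e+\sqrt\epsilon\,\mathbf f$ this can be rewritten as

$$Y_\epsilon=\mathbf g\mathbf g^T+\epsilon\Big(\sum_j\mathbf f_j\mathbf f_j^T-\mathbf f\mathbf f^T\Big).$$

The two projectors in this expression have orthogonal ranges. Hence $0\preceq Y_\epsilon\preceq I$ and $\operatorname{trace}Y_\epsilon=1+(t-1)\epsilon$.

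For integers $2\le k<t$, let $G_{k,t}$ be the disjoint union of $p:=k^2(t-k)$ isolated vertices and a complete $t$-partite graph with parts of size $q:=t(k-1)$. This graph is perfect, and $\theta(G_{k,t})=t$.

**LEMMA 3.5.** *We have $\alpha_k(G_{k,t})=\tau_k(G_{k,t})=p+kq$ and $\vartheta_k(G_{k,t})=c(k,t)(p+kq)$.*

*Proof.* The isolated vertices together with $k$ of the parts induce a $k$-partite graph, so $\alpha_k\ge p+kq$. The $t$-partite graph is a union of $q$ cliques, so $\tau_k\le p+kq$. Write

$$L:=k(t-k)+t(k-1).$$

Then $p+kq=kL$ and $c(k,t)=L/(k(t-1))$.

In (3.4), let $\mathbf e$ be the normalized incidence vector of the isolated vertices, and let the $\mathbf f_j$ be those of the parts. Take $\epsilon:=(k-1)/(t-1)$. Then $Y_\epsilon$ vanishes on the edges and has trace $k$, so it is feasible in (2.2). Its value is

$$(\mathbf 1^T\mathbf g)^2=\Big(\sqrt{(1-\epsilon)p}+\sqrt{\epsilon tq}\Big)^2=\frac{L^2}{t-1}=c(k,t)\,kL.$$

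By Theorem 3.4 this value is optimal. □

For example, $G_{2,3}$ consists of $K_{3,3,3}$ and four isolated vertices. It has $\alpha_2=10$ and $\vartheta_2=25/2$.

### 3.4. Consequences.

We begin with the conjecture of Sinjorgo and Sotirov [14], as restated in [4, Conjecture 1].

**COROLLARY 3.6.** *For every graph $G$ and integer $k\ge1$ we have $\vartheta(G\square K_k)\le\vartheta_k(G)$. The inequality can be strict even when $\vartheta_k(G)=k\vartheta(G)$.*

*Proof.* Let $\mathbf y\in\mathrm{TH}(G\square K_k)$, and let $\mathbf x$ be the sum of its restrictions to the $k$ copies of $G$. Each restriction lies in $\mathrm{TH}\,G$, so $\mathbf x\in k\,\mathrm{TH}\,G$. The copies of a vertex form a clique, so $\mathbf x\le\mathbf 1$. Hence $\mathbf 1^T\mathbf y\le\tau_k(G)\le\vartheta_k(G)$.

For the second assertion, let $G$ be $K_{2,2,2,2}$ together with one isolated vertex. Then $\vartheta(G)=3$, and $\vartheta(G\square K_2)\le\tau_2(G)\le5$. Let $S_1,\dots,S_4$ be the stable sets of size three. The Gram matrix of their incidence vectors is $2I+J$, whose largest eigenvalue is 6. So $\frac16\sum_j\mathbf 1_{S_j}\mathbf 1_{S_j}^T$ is feasible in (2.2) for $k=2$, and its value is 6. By (2.4), $\vartheta_2(G)=6=2\vartheta(G)$. □

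The next statement contains, as its case $\mathbf w=\mathbf 1$, the conjecture of [4, section 2.2].

**COROLLARY 3.7.** *We have $\vartheta_k(G,\mathbf w)=\mathbf 1^T\mathbf w$ for all $\mathbf w\ge\mathbf 0$ if and only if $k\ge\theta(G)$.*

*Proof.* Sufficiency is part of Theorem 3.4. Conversely, if equality holds for all $\mathbf w$, then (2.4) gives $\mathbf 1^T\mathbf w\le k\vartheta(G,\mathbf w)$ for all $\mathbf w$. So $\mathbf 1/k\in\mathrm{TH}\,G$, that is, $k\ge\theta(G)$. □

We can also identify the convexification considered in [4, section 7].

**COROLLARY 3.8.** *The function $\tau_k(G,\cdot)$ is the largest sublinear function on $\mathbb R^n_+$ that lies below $\vartheta_k(G,\cdot)$.*

*Proof.* It is sublinear by (1.2), and it lies below $\vartheta_k$ by Theorem 3.4. Lagrange duality for the constraint $\mathbf x\le\mathbf 1$ gives

$$\tau_k(G,\mathbf w)=\min\{\mathbf 1^T\mathbf u+k\,\vartheta(G,\mathbf w-\mathbf u):\ \mathbf 0\le\mathbf u\le\mathbf w\}.$$

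Here a multiplier $u_i>w_i$ may be lowered to $w_i$, by part 1 of Theorem 2.1. Let $\mathbf u$ attain the minimum, and let $h\le\vartheta_k(G,\cdot)$ be sublinear. Then (2.4) gives $h(\mathbf w)\le h(\mathbf u)+h(\mathbf w-\mathbf u)\le\tau_k(G,\mathbf w)$. □

The last consequence concerns spectra of graphs. Hoffman [8] proved the inequality below for adjacency matrices, with $t$ the chromatic number. Wocjan, Elphick and Darbari [15] extended it to the quantum chromatic number. For $t=\theta(G)$, Lovász [10] proved the weaker inequality $\lambda_1(X)\le(t-1)\lambda_1(-X)$.

**COROLLARY 3.9.** *If $X\in\mathcal E_G$ and $\theta(G)\le t\le n$, then $\lambda_1(X)\le\Lambda_{t-1}(-X)$.*

*Proof.* Let $\mathbf v$ be a unit eigenvector for $\lambda_1(X)$. Apply Theorem 3.2 to $\mathbf p=\mathbf 1/t$, and multiply the resulting matrix by $t$. We obtain $Y\in\mathcal P_G$ with $Y\preceq I$, $Y\mathbf v=\mathbf v$ and $\operatorname{trace}Y\le t$. After moving $Y$ toward $I$ we may assume that its trace is $t$. Then $U:=Y-\mathbf v\mathbf v^T$ is feasible in (2.1) for $s=t-1$. Since $X\bullet Y=0$, we have $\lambda_1(X)=(-X)\bullet U$. □

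## 4. Applications to perfect graphs.

### 4.1. The maximum induced k-partite subgraph.

On a perfect graph $\tau_k$ may exceed $\alpha_k$, so (1.3) is not a special case of (1.4). We must also round a fractional point. For this we use independent sampling, as is customary for covering problems. It turns out that the rounding adds nothing to the constant.

**LEMMA 4.1.** *For every graph $G$, every $\mathbf x\in\mathrm{STAB}\,G$ and every integer $k\ge1$,*

$$\alpha_k(G,\mathbf w)\ge\sum_iw_i\,\frac{kx_i}{1+(k-1)x_i}.$$

*Proof.* There is a random stable set that contains each vertex $i$ with probability $x_i$. The union of $k$ independent copies has expected weight $\sum_iw_i(1-(1-x_i)^k)$. For $0\le s\le1$ the arithmetic-geometric mean inequality gives $(1-s)^{k-1}(1+(k-1)s)\le1$. Therefore

$$1-(1-s)^k\ge1-\frac{1-s}{1+(k-1)s}=\frac{ks}{1+(k-1)s}.\qquad\square$$

**THEOREM 4.2.** *Let $k\ge1$ be an integer. For every perfect graph $G$ and all $\mathbf w\ge\mathbf 0$,*

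$$\alpha_k(G,\mathbf w)\le\vartheta_k(G,\mathbf w)\le\Big(2-\frac1k\Big)\alpha_k(G,\mathbf w).$$

*No smaller constant is valid for all perfect graphs, even with $\mathbf w=\mathbf 1$. More generally, if $G$ is any graph with $\mathrm{TH}\,G\subseteq\rho\,\mathrm{STAB}\,G$, then $\vartheta_k(G,\mathbf w)\le(\rho+1-1/k)\,\alpha_k(G,\mathbf w)$.*

*Proof.* We already know that $\alpha_k\le\tau_k\le\vartheta_k$. For the general upper bound, take $\mathbf x$ from Lemma 3.3, with $a=1-1/k$ and $b=\rho/k$. Then $a+bk=\rho+1-1/k$, and

$$\frac{x_i}{ax_i+b}=\frac{k(x_i/\rho)}{1+(k-1)(x_i/\rho)}.$$

Since $\mathbf x/\rho\in\mathrm{STAB}\,G$, Lemma 4.1 bounds the sum in (3.2) by $\alpha_k(G,\mathbf w)$. For a perfect graph we may take $\rho=1$.

Optimality of the constant is trivial for $k=1$. For $k\ge2$, Lemma 3.5 shows that the perfect graph $G_{k,t}$ has ratio $c(k,t)$, which tends to $2-1/k$. □

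### 4.2. Weighted sums of eigenvalues.

Weighted sums of eigenvalues can also be minimized by semidefinite programming [2, section 4.2], and the same question may be put for them. Fix $1=m_1\ge\cdots\ge m_k>m_{k+1}=0$. For a graph with at least $k$ vertices, define

$$\vartheta_{\mathbf m}(G,\mathbf w):=\min_{X\in\mathcal E_G}\sum_{j=1}^km_j\lambda_j(W+X),\qquad\alpha_{\mathbf m}(G,\mathbf w):=\max\sum_{j=1}^km_j\,w(S_j).$$

The maximum is over pairwise disjoint, possibly empty, stable sets $S_1,\dots,S_k$. Summation by parts gives

$$\alpha_{\mathbf m}\le\sum_j(m_j-m_{j+1})\,\alpha_j\le\sum_j(m_j-m_{j+1})\,\vartheta_j\le\vartheta_{\mathbf m}.$$

The worst ratio on perfect graphs is determined, within a factor of two, by a single average of the coefficients.

**THEOREM 4.3.** *Let $r:=m_1+\cdots+m_k$, $s:=\lfloor r\rfloor$ and $\bar m:=(m_1+\cdots+m_s)/s$. The supremum of $\vartheta_{\mathbf m}/\alpha_{\mathbf m}$, over perfect graphs with at least $k$ vertices and nonzero weight vectors, lies between $1/\bar m$ and $2/\bar m$.*

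*Proof.* By (2.1) we have $\sum_jm_j\lambda_j(A)\le\Lambda_r(A)$, so $\vartheta_{\mathbf m}\le\vartheta_r$. Apply Lemma 3.3 to $\vartheta_r$ with $a=1-1/s$ and $b=1/s$, and then apply Lemma 4.1 with $s$ in place of $k$. On a perfect graph this gives

$$\vartheta_r\le\Big(1+\frac{r-1}s\Big)\alpha_s\le2\alpha_s.$$

Order the classes of an optimal $s$-partite subgraph by decreasing weight. Chebyshev's sum inequality then gives $\alpha_{\mathbf m}\ge\bar m\,\alpha_s$. This proves the upper estimate.

For the lower estimate, let $G$ consist of $N$ disjoint copies of $K_s$, with unit weights. Then $n=Ns$ and $\alpha_{\mathbf m}(G)=n\bar m$. Let $P$ be the orthogonal projector onto the vectors that sum to zero on each copy. For large $N$ put

$$Y:=(1-\epsilon)\Big(\frac Jn+\frac PN\Big)+\epsilon I,\qquad\epsilon:=\frac{r-s}{n-s}.$$

This matrix lies in $\mathcal P_G$, has trace $r$, and satisfies $Y\mathbf 1=\mathbf 1$. Its other eigenvalues are at most $1/N+\epsilon$, which is below $m_k$ when $N$ is large. So its spectrum is majorized by $(m_1,\dots,m_k,0,\dots,0)$. For every $X\in\mathcal E_G$, the trace inequality and summation by parts now give

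$$n=(J+X)\bullet Y\le\sum_j\lambda_j(Y)\,\lambda_j(J+X)\le\sum_jm_j\,\lambda_j(J+X).$$

Hence $\vartheta_{\mathbf m}(G)\ge n$. □

In particular, no constant serves for all weighted sums. For $k=d^2+1$ and $\mathbf m=(1,1/d,\dots,1/d)$ we have $1/\bar m=(d+1)/2>\sqrt k/2$.

## 5. The class ℧(k).

Recall that $G\in\mho(k)$ when $\alpha_k(H)=\vartheta_k(H)$ for every induced subgraph $H$ of $G$. Throughout this section $k\ge2$ is an integer. We first exhibit two obstructions to membership.

**LEMMA 5.1.** *Suppose that $H$ is not $k$-colorable, but $H-v$ is $k$-colorable for every vertex $v$. If $H$ is not complete, then $\vartheta_k(H)>\alpha_k(H)$.*

*Proof.* Let $H$ have $h$ vertices, so that $\alpha_k(H)=h-1$. For each $v$ choose a $k$-coloring of $H-v$. Let $Y_v$ be the sum of $\mathbf 1_S\mathbf 1_S^T/|S|$ over its nonempty color classes $S$. This projector is feasible in (2.2), with value $h-1$. The same is then true of the value and feasibility of the average $Y:=\frac1h\sum_vY_v$.

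Since $Y_v\preceq I-\mathbf e_v\mathbf e_v^T$, we have $Y\preceq(1-1/h)I$. The range of $Y_v$ contains $\mathbf 1-\mathbf e_v$, and these $h$ vectors span $\mathbb R^h$. Hence $Y$ is positive definite.

If $i\ne j$ are nonadjacent, we may therefore increase $Y_{ij}$ and $Y_{ji}$ slightly and remain feasible. This raises the value above $h-1$. □

**LEMMA 5.2.** *Suppose that $H$ consists of a clique $K$ on $k+1$ vertices and one further vertex $v$, which has at least two nonneighbors in $K$. Then $\vartheta_k(H)\ge k+\sqrt2>\alpha_k(H)$.*

*Proof.* Since $H$ is not $k$-colorable, $\alpha_k(H)\le k+1$. Let $v$ have $t\ge2$ nonneighbors in $K$. In (3.4) take $\mathbf e=\mathbf e_v$, and let $\mathbf f_1,\dots,\mathbf f_t$ be the coordinate vectors of these nonneighbors. Obtain $Y$ from $Y_\epsilon$ by placing a number $\delta\in[0,1]$ on the diagonal at each of the other $k+1-t$ vertices. We choose

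$$(\epsilon,\delta):=\Big(\frac12,\ \frac{k-3/2}{k-1}\Big)\ \text{ if }t=2,\qquad(\epsilon,\delta):=\Big(\frac{t-2}{t-1},\ 1\Big)\ \text{ if }t\ge3.$$

In both cases $Y\in\mathcal P_H$, $Y\preceq I$ and $\operatorname{trace}Y=k$. The off-diagonal entries of $Y$ sum to $2\sqrt{t\epsilon(1-\epsilon)}$. This equals $\sqrt2$ when $t=2$, and it equals $2\sqrt{1-(t-1)^{-2}}\ge\sqrt3$ when $t\ge3$. □

There are no other obstructions.

**THEOREM 5.3.** *For an integer $k\ge2$ and a graph $G$, the following are equivalent.*

1. *$G\in\mho(k)$.*
2. *$G$ is $k$-colorable or complete multipartite.*
3. *$\alpha_k(G,\mathbf w)=\vartheta_k(G,\mathbf w)$ for all $\mathbf w\ge\mathbf 0$.*

*Proof.* *1 implies 2.* Suppose that $G\in\mho(k)$ is not $k$-colorable. By Lemma 5.1, a minimal induced subgraph that is not $k$-colorable must be complete. So $G$ has a clique on $k+1$ vertices. By Lemma 5.2, a vertex outside any such clique has at most one nonneighbor in it.

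We claim that every edge $uv$ lies in a clique on $k+1$ vertices. Start with any such clique. If it does not contain $u$, bring $u$ in and remove its nonneighbor, or an arbitrary vertex if it has none. If the new clique does not contain $v$, bring $v$ in by the same rule. Since $u$ and $v$ are adjacent, this can be done without removing $u$. The claim follows.

By Lemma 5.2 again, no third vertex is nonadjacent to both ends of an edge. So the relation "equal or nonadjacent" is transitive, and $G$ is complete multipartite.

*2 implies 3.* If $G$ is $k$-colorable, then $\alpha_k(G,\mathbf w)=\mathbf 1^T\mathbf w$, and (2.4) applies. Suppose that $G$ is complete multipartite with parts $V_j$. A feasible $Y$ in (2.2) is block diagonal, with one block for each part. Let $\ell_j$ be the largest eigenvalue of block $j$. Then $0\le\ell_j\le1$ and $\sum_j\ell_j\le k$, and

$$W\bullet Y\le\sum_j\ell_j\,w(V_j).$$

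The right hand side is at most the largest total weight of $k$ or fewer parts, which is $\alpha_k(G,\mathbf w)$.

*3 implies 1.* Let $\mathbf w$ be the incidence vector of the vertex set of an induced subgraph $H$. Restricting feasible matrices to $H$, and extending them by zeros, shows that $\vartheta_k(G,\mathbf w)=\vartheta_k(H)$. Clearly $\alpha_k(G,\mathbf w)=\alpha_k(H)$ as well. □

For a graph in $\mho(k)$, an optimal $k$-partite subgraph is thus either the whole graph or the union of the $k$ heaviest parts. No semidefinite program is needed to find it. Recognizing the class is harder.

**COROLLARY 5.4.** *Membership in $\mho(2)$ can be decided in polynomial time. For each fixed $k\ge3$, membership in $\mho(k)$ is NP-complete.*

*Proof.* Theorem 5.3 gives the first assertion and membership in NP. Let $G'$ be $G$ with an isolated vertex added. If $G'$ is complete multipartite, then it has no edges. Hence $G'\in\mho(k)$ if and only if $G$ is $k$-colorable. The latter problem is NP-complete for $k\ge3$ [6]. □

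**Remark: Nonnegativity constraints.** Kuryatnikova, Sotirov and Vera [9] strengthen (2.2) by requiring all entries of $Y$ to be nonnegative. The resulting bound lies between $\alpha_k$ and $\vartheta_k$. The matrices constructed in Lemmas 3.5, 5.1 and 5.2 have nonnegative entries. Therefore Theorems 4.2 and 5.3, including the optimality of the constant $2-1/k$, hold unchanged for the strengthened bound.
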